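\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{How Long an \textsc{rrt} Takes to Reach the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Rapidly-exploring Random Tree (\textsc{rrt}) with step size $\epsilon$, grown from uniform samples in a fixed obstacle-free convex body in $\mathbb R^d$, $d\ge 2$. From a fixed interior root, the tree first comes within $\epsilon$ of the boundary after $\epsilon^{-d}/\log^{\Theta(1)}(1/\epsilon)$ steps, with high probability and in expectation. Up to the power of the logarithm, this answers a question of Anand and Devroye. In particular, the first contact with the boundary of a cube takes nearly as long as covering the whole cube. We also show that coming within $\delta\ge\epsilon\log^2(1/\epsilon)$ of a supporting hyperplane, from a root more than $2\delta$ away, takes at least $\epsilon^{o(1)}/(\epsilon\delta)$ steps. The main tool is a lemma showing that no branch can run almost parallel to a given hyperplane for long.
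\end{abstract}

\tableofcontents

\section{Introduction}

The Rapidly-exploring Random Tree of LaValle \cite{lavalle} is a standard tool in path planning. At each step it draws a random point and extends the nearest vertex by at most $\epsilon$ towards that point. Vertices facing large empty regions are the most likely to be extended, which explains why the tree spreads quickly. Variants include \textsc{rrt}-Connect \cite{kuffner} and \textsc{rrt}* \cite{karaman}. The latter has the same vertices as the \textsc{rrt} when both use the same samples and step size, so our results apply to it too.

Much of the theory keeps $\epsilon$ fixed and lets the number of steps grow. This is the setting of the work on probabilistic completeness \cite{kuffner,kleinbort} and on path quality \cite{karaman}. Arnold, Baryshnikov and LaValle \cite{arnold} studied the early spread of the tree in an idealized model with samples at infinity. The closest work to ours is that of Anand and Devroye \cite{anand}, who let $\epsilon\to0$ in the unit cube. They proved that the planar tree gets from a corner to the far half of the square in expected time $O(\epsilon^{-3/2})$, and that the expected time to come within $\epsilon$ of every point of $[0,1]^d$ is $\Theta(\epsilon^{-d}\log(1/\epsilon))$. They asked whether the first bound is tight, and how long the tree needs to reach the boundary of the space. For the boundary, the only earlier bounds we know are the trivial $\Omega(1/\epsilon)$ and the covering time.

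We show that the answer lies at the slow end of this range. Let $\tau_\partial$ be the first step at which some vertex is within $\epsilon$ of the boundary. For a fixed convex body in dimension $d\ge2$, a fixed interior root, and uniform samples with no obstacles or goal bias, we prove that with high probability and in expectation
\begin{align*}
\frac{\epsilon^{-d}}{\left(\log\frac1\epsilon\right)^{d^2/2-1+o(1)}}
\;\le\;\tau_\partial\;\le\;
\frac{\epsilon^{-d}}{\left(\log\frac1\epsilon\right)^{(d-1)/2-o(1)}}.
\end{align*}
In the plane the two powers of the logarithm are $1$ and $1/2$. For comparison, the samples themselves come within $\epsilon$ of the boundary after $O(1/\epsilon)$ steps on average, and the tree crosses any fixed hyperplane through the interior in $O(\epsilon^{-(d+1)/2})$ steps.

Our bounds limit both run-time results of \cite{anand}. The covering time improves by at most a polylogarithmic factor if, instead of the whole cube, we ask the tree to cover a single boundary point of its own choosing. And if the half-square is replaced by $[1-\delta,1]\times[0,1]$ with $\epsilon\log^2(1/\epsilon)\le\delta<1/2$, the hitting time is at least $\epsilon^{o(1)}/(\epsilon\delta)$. The two obvious costs, $1/\epsilon$ to walk to the target and $1/\delta$ to sample it, therefore multiply. We do not settle the order of the hitting time for the half-square itself.

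\subsection{Organization}

After the definitions, we follow the tree through three phases.

In the first phase the tree enters wide strips along the boundary. A vertex moves appreciably towards a wall only when its sample is both nearby and closer to the wall. We bound the number of such samples that one branch can collect.

In the second phase the holes in the tree shrink. We bound their lifetimes, which gives the upper bound on $\tau_\partial$. We also give an example in which a large hole closes slowly.

The third phase is the final approach to the boundary. The difficulty is that a branch running quickly along the wall might collect many useful samples. The Lifting Lemma, proved just before this phase, shows that such a branch must pass close to a large hole. Large holes are short-lived, so few samples arrive while the branch is growing.

\section{Definitions}

\subsection{Initial Framework}

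Throughout, $d\ge2$ and $K\subset\mathbb R^d$ is a fixed compact convex set of volume $1$.

\begin{dfn}
Let $X_0\in K$ and let $Y_1,Y_2,\dots$ be independent and uniform in $K$. At step $n$, let $x$ be the vertex among $X_0,\dots,X_{n-1}$ nearest to $Y_n$, with ties broken by index, and let $r=|Y_n-x|$. The \textsc{rrt} adds the vertex
\begin{align*}
X_n=x+\min(\epsilon,r)\,\frac{Y_n-x}{r}
\end{align*}
and an edge from $x$ to $X_n$. We call $Y_n$ the sample of this edge and $r$ its reach.
\end{dfn}

\subsection{Reaching the Boundary}

A tree rooted in the interior almost surely never touches $\partial K$. We therefore use the notion of closeness that defines the covering time in \cite{anand}.

\begin{dfn}
The boundary time is
\begin{align*}
\tau_\partial=\min\{n:\dist(X_n,\partial K)\le\epsilon\}.
\end{align*}
For a unit vector $\nu$, the height of $y\in K$ is $h(y)=\max_{z\in K}(y-z)\cdot\nu$. This is the distance from $y$ to the supporting hyperplane with inner normal $\nu$. We write
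\begin{align*}
\tau(\delta)=\min\{n:h(X_n)\le\delta\}.
\end{align*}
\end{dfn}

The letters $c$ and $C$ denote positive constants that may change from line to line. A statement holds \emph{with overwhelming probability} if, for each fixed $A>0$, its constants can be chosen so that it fails with probability at most $\epsilon^A$ for all small $\epsilon$. The constants and the threshold for $\epsilon$ may depend on $K$, $A$ and the fixed exponents $\alpha,\eta$ below. They never depend on $\delta$, $\nu$ or $X_0$.

\subsection{Rescaling}

Theorems are stated in the original units. In all lemmas and proofs we dilate space by $m=1/\epsilon$, so that the step size is $1$, and we put
\begin{align*}
M=mK,\qquad N=\vol M=m^d,\qquad D=\operatorname{diam}M,\qquad \Delta=\delta/\epsilon .
\end{align*}
Note that $D=\Theta(m)$. Let $f_n(z)=\min_{i\le n}|z-X_i|$. This function is $1$-Lipschitz in $z$ and nonincreasing in $n$.

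Paths in the tree always lead away from the root. A path from $X_i$ to $X_j$ is \emph{completed} at step $j$ and has \emph{duration} $(j-i)/N$. An edge from $x$ to $x'$ with sample $Y$ and reach $r$ satisfies
\begin{align}\label{eq:height}
h(x')-h(x)=\frac{h(Y)-h(x)}{\max(1,r)} .
\end{align}
Its \emph{drop} is $\max(0,h(x)-h(x'))$.

Let $S=\{y\in M:h(y)\le2\Delta\}$, and suppose that $\Delta\ge1$ and $h(X_0)>2\Delta$. The \emph{final descent} is the part of the path from $X_0$ to $X_{\tau(\delta)}$ that comes after its last vertex outside $S$. It starts above height $2\Delta-1$, stays in $S$, and has total drop at least $\Delta-1$.

\section{Phase 1---Wide Strips}

\begin{thm}\label{thm:wide}
Suppose that $\delta\ge\epsilon^{1/3}$ and $h(X_0)>2\delta$. With overwhelming probability,
\begin{align*}
\tau(\delta)\ge\frac{c}{\epsilon\delta\log(2+1/\delta)}\quad\text{if }d=2,
\qquad
\tau(\delta)\ge\frac{c}{\epsilon\delta}\quad\text{if }d\ge3 .
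\end{align*}
\end{thm}

The proof uses two lemmas, valid for every $\Delta\ge1$. The first concerns only the samples. It is a first-moment count of the kind used for increasing subsequences \cite{hammersley} and greedy lattice animals \cite{cox}.

\begin{lem}\label{lem:chain}
With overwhelming probability, the following holds for all $q\ge C\log m$ and all $1\le n_0<\dots<n_q\le N$. If $Y_{n_0},\dots,Y_{n_q}\in S$, then
\begin{align*}
\Delta\,\frac{n_q-n_0}{N}\,\Lambda^{d-1}\ge c\,q^d,
\qquad\text{where }\Lambda=\sum_{a=1}^q|Y_{n_a}-Y_{n_{a-1}}| .
\end{align*}
\end{lem}

\begin{proof}
Projecting onto $\nu^\perp$ shows that for all $y$ and all $\lambda>0$,
\begin{align*}
\mathbb E\left[e^{-\lambda|Y_1-y|}\mathbf 1_{[Y_1\in S]}\right]
\le\frac{2\Delta}{N}\int_{\mathbb R^{d-1}}e^{-\lambda|\xi|}\,d\xi
=\frac{C_0\Delta}{N\lambda^{d-1}},
\end{align*}
where $C_0$ depends only on $d$. Put $c=1/(2e^2C_0)$. Fix $n_0$, $q$ and $g=n_q-n_0$, and define $\Lambda_0$ by $\Delta g\Lambda_0^{d-1}/N=cq^d$. For given indices, Markov's inequality with $\lambda=q/\Lambda_0$ yields
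\begin{align*}
\mathbb P\left[Y_{n_0},\dots,Y_{n_q}\in S,\ \Lambda\le\Lambda_0\right]
\le e^{\lambda\Lambda_0}\left(\frac{C_0\Delta}{N\lambda^{d-1}}\right)^q
=\left(\frac{q}{2eg}\right)^q .
\end{align*}
There are at most $\binom gq\le(eg/q)^q$ choices of the intermediate indices, so together they contribute at most $2^{-q}$. Summing over at most $N^3$ triples $(n_0,q,g)$ with $q\ge C\log m$ finishes the proof.
\end{proof}

For $R\ge4\Delta$, let $I(R)=\log(R/\Delta)$ if $d=2$ and $I(R)=R^{d-2}$ if $d\ge3$.

\begin{lem}\label{lem:drop}
With overwhelming probability, the following holds for every $R\ge4\Delta$ and every path in $S$ completed by step $N$. If the path has $\ell$ edges and duration $s$, then its edges of reach at most $R$ have total drop at most
\begin{align*}
C\left(\log m+(\Delta s\ell^{d-1})^{1/d}+\Delta^2s\,I(R)\right).
\end{align*}
\end{lem}

\begin{proof}
By \eqref{eq:height}, an edge of the path with positive drop and reach $r$ has its sample in $S$, and its drop is at most $\min(1,2\Delta/r)$.

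Let $q(\rho)$ count the edges with positive drop and reach at most $\rho$, and put $q=q(\rho)-1$. Each of their samples is within $\rho$ of the vertex it extends. Taken in order, these samples therefore have $\Lambda\le\ell+2q\rho$. By Lemma~\ref{lem:chain}, either $q<C\log m$ or $cq^d\le\Delta s(\ell+2q\rho)^{d-1}$. Separating the cases $\ell\ge q\rho$ and $\ell<q\rho$, we get
\begin{align*}
q(\rho)\le C\left(\log m+(\Delta s\ell^{d-1})^{1/d}+\Delta s\rho^{d-1}\right).
\end{align*}
Now group the edges by reach, using the values $\rho=2\Delta,4\Delta,8\Delta,\dots$ that are less than $2R$. The total drop is at most $\sum_\rho(4\Delta/\rho)\,q(\rho)$. The claim follows because $\sum_\rho\Delta/\rho\le1$ and $\sum_\rho\rho^{d-2}\le C\,I(R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Let $n=\tau(\delta)$. Since $1/(\epsilon\delta)=m^2/\Delta=o(N)$, we may assume $n\le N$. The final descent has $\ell\le n$ and $s\le n/N$. No reach exceeds $D$, so Lemma~\ref{lem:drop} with $R=2D$ gives
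\begin{align*}
\Delta-1\le C\left(\log m+\frac{\Delta^{1/d}n}{m}+\frac{\Delta^2n\,I(2D)}{N}\right).
\end{align*}
As $\Delta\ge m^{2/3}$, one of the last two terms is at least $c\Delta$. If it is the first of them, then $n\ge cm\Delta^{1/2}\ge cm^2/\Delta$. Otherwise $n\ge cN/(\Delta I(2D))$. Either inequality implies the theorem.
\end{proof}

The only bound on the length of the descent used here was $\ell\le n$. For thin strips this is too weak, and the next two sections supply a replacement.

\section{Phase 2---Closing Holes}

\subsection{The Upper Bound}

\begin{thm}\label{thm:upper}
Fix $\alpha>0$. For every root, with overwhelming probability,
\begin{align*}
\tau_\partial\le\epsilon^{-d}\left(\log\frac1\epsilon\right)^{-(d-1)/2+\alpha}.
\end{align*}
For small $\epsilon$ the same bound holds for $\mathbb E[\tau_\partial]$.
\end{thm}

Anand and Devroye \cite{anand} observed that in the plane, samples in a triangle of width about $\sqrt\epsilon$ advance the tree whichever vertex they extend. The next lemma adapts their idea to any dimension and any target point.

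\begin{lem}\label{lem:tube}
Let $z\in M$, let $x$ be a vertex nearest to $z$ after step $n$, and suppose that $R=|z-x|\ge100$. If $Y_{n+1}$ is within $\sqrt R/10$ of $x+\sigma(z-x)$ for some $\sigma\in[\frac14,\frac12]$, then $|X_{n+1}-z|\le R-\frac14$.
\end{lem}

\begin{proof}
Take $x$ as the origin. Put $b=\sqrt R/10\ge1$ and $Y=Y_{n+1}$, and let $p$ be the vertex extended by $Y$. From $|p-z|\ge|z|$ and $|p-Y|\le|Y|$ we obtain
\begin{align*}
2p\cdot z\le|p|^2\le2\sigma\,p\cdot z+2b|p| .
\end{align*}
Hence $|p|^2\le\sigma|p|^2+2b|p|$, so $|p|\le4b$. Also $2\sigma\,p\cdot z\ge|p|^2-2b|p|\ge-b^2$, so $-2p\cdot z\le4b^2$.

Next, $Y-p=\sigma z+\zeta$ with $|\zeta|\le5b\le\sigma R/3$. Thus $|Y-p|>1$, and $X_{n+1}=p+u$ for a unit vector $u$ with
\begin{align*}
u\cdot z\ge R\,\frac{\sigma R-|\zeta|}{\sigma R+|\zeta|}\ge\frac R2 .
\end{align*}
Since $|p+u|\le5b$, we conclude that
\begin{align*}
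|X_{n+1}-z|^2&=R^2-2p\cdot z-2u\cdot z+|p+u|^2\\
&\le R^2-R+29b^2\le\left(R-\tfrac14\right)^2. \qedhere
\end{align*}
\end{proof}

\begin{lem}\label{lem:holes}
With overwhelming probability, for all $z\in M$ and all $0\le i\le j\le N$,
\begin{align*}
\frac{j-i}{N}\,f_j(z)^{(d+1)/2}\le C\left(f_i(z)-f_j(z)+\log m\right).
\end{align*}
\end{lem}

\begin{proof}
For $y\in M$ and $b\le D$, the set $y+(b/D)(M-y)$ lies both in $M$ and in the ball $B(y,b)$. Therefore
\begin{align}\label{eq:ball}
\vol(M\cap B(y,b))\ge cb^d .
\end{align}
The segment in Lemma~\ref{lem:tube} lies in $M$ and contains at least $R/(8b)$ points at mutual distance at least $2b$, where $b=\sqrt R/10$. By \eqref{eq:ball}, the samples to which that lemma applies fill a volume of at least $cR^{(d+1)/2}$.

Fix $z$, indices $i<j$, and an integer $r\in[100,D]$. Call step $n$ a success if $f_{n-1}(z)<r$ or $f_n(z)\le f_{n-1}(z)-\frac14$. Given the past, each step is a success with probability at least $p=cr^{(d+1)/2}/N$. So the number $Z$ of successes in $(i,j]$ satisfies $\mathbb E[e^{-Z}]\le e^{-(j-i)p/2}$, and
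\begin{align*}
\mathbb P\left[Z\le(j-i)p/2-C\log m\right]\le m^{-C}.
\end{align*}
On the other hand, if $f_j(z)\ge r$, then $Z\le4(f_i(z)-f_j(z))$.

Take a union bound over $i$, $j$, $r$ and the $O(N)$ points of a $1$-net of $M$. Since $f_i$ and $f_j$ are $1$-Lipschitz, the claim follows for every $z$ with $f_j(z)\ge200$. For the remaining $z$ it is trivial, because $j-i\le N$.
\end{proof}

By Lemma~\ref{lem:holes}, for $1\le\rho\le D$ there are at most $CN(\rho+\log m)\rho^{-(d+1)/2}$ indices $n\le N$ with $\rho<f_n(z)\le2\rho$. Summing over $\rho=r,2r,4r,\dots$ shows that, with overwhelming probability, for all $r\ge1$,
\begin{align}\label{eq:holes}
\max_{z\in M}f_n(z)\le r
\quad\text{whenever}\quad
CN\,\frac{r+\log m}{r^{(d+1)/2}}\le n\le N .
\end{align}
Taking $r$ proportional to $m$, we see that the tree enters any fixed ball in $K$ within $O(\epsilon^{-(d+1)/2})$ steps. It therefore crosses any fixed hyperplane through the interior in that time.

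\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eta>0$ be small and let $r=\lceil(\log m)^{1-\eta}\rceil$. By \eqref{eq:holes}, with overwhelming probability $f_{n_1}\le r$ on all of $M$, where
\begin{align*}
n_1=\left\lceil CN(\log m)^{-(d-1)/2+\eta(d+1)/2}\right\rceil=o(N).
\end{align*}
If $|Y_{n+1}-z|\le\frac14$, then $f_{n+1}(z)\le\max(\frac14,f_n(z)-\frac12)$. Hence $\tau_\partial\le2n_1$ provided that, for some $z\in\partial M$, the ball $B(z,\frac14)$ receives at least $2r$ of the next $n_1$ samples.

The boundary is connected and has diameter $D$, so it contains at least $cm$ points at mutual distance at least $1$. Their balls are disjoint, and by \eqref{eq:ball} each has probability $p=\Theta(1/N)$. A given ball receives at least $2r$ samples with probability at least
\begin{align*}
\binom{n_1}{2r}p^{2r}(1-p)^{n_1}\ge\frac12\left(\frac{n_1p}{2r}\right)^{2r}=e^{-O(r\log\log m)}=m^{-o(1)} .
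\end{align*}
Multinomial counts $Z_k$ satisfy $\mathbb P[Z_k\le a\text{ for all }k]\le\prod_k\mathbb P[Z_k\le a]$ \cite{mallows}. So the probability that every ball fails is at most $\exp(-m^{1-o(1)})$. Choosing $\eta$ small enough proves the first claim.

From any tree, $\lceil2D\rceil$ samples in one such ball suffice, and they arrive in expected time at most $CDN$. Taking $A=2$ gives $\mathbb E[\tau_\partial]\le2n_1+CDN/m^2$, which proves the second claim.
\end{proof}

\subsection{A Slowly Closing Hole}

It is remarked in \cite{anand} that the planar argument for $O(\epsilon^{-3/2})$ extends to all dimensions with different constants, whereas our exponent $(d+1)/2$ grows with $d$. Some growth is unavoidable in a bound that, like these, holds from every starting tree.

\begin{thm}\label{thm:example}
Let $K=[0,1]^d$. Instead of a single root, start the \textsc{rrt} from a tree whose vertices are the points of $\epsilon\mathbb Z^d$ in the face $\{y_1=0\}$. With overwhelming probability, the number of steps needed to reach $\{y_1\ge\frac12\}$ is at least
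\begin{align*}
c\,\epsilon^{-(d-1)/2}\left(\log\frac1\epsilon\right)^{-(d-3)/2}.
\end{align*}
\end{thm}

\begin{proof}
Let $L=\lceil C\log m\rceil$ and write points as $y=(y_1,y')$. Every $y\in M$ is within $\sqrt{y_1^2+d}$ of an initial vertex. If the vertex $x$ nearest to $y$ has $x_1\le L$, it follows that $|y'-x'|^2\le2mL+d$. So the Voronoi cell of any vertex with $x_1\le L$ has volume at most $P=Cm(mL)^{(d-1)/2}$.

To reach $\{y_1\ge m/2\}$, the tree must grow a path of $L$ new edges from an initial vertex, and all vertices of that path have $x_1\le L$. The expected number of such paths after $n$ steps is at most
\begin{align*}
(m+1)^{d-1}\binom nL\left(\frac PN\right)^L\le(m+1)^{d-1}\left(\frac{enP}{LN}\right)^L .
\end{align*}
This is at most $(m+1)^{d-1}2^{-L}$ when $n\le LN/(2eP)=c\,m^{(d-1)/2}L^{-(d-3)/2}$.
\end{proof}

For $d\ge5$ this exceeds $\epsilon^{-3/2}$ by a power of $1/\epsilon$. The example says nothing about trees grown from a single root, to which we now return.

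\section{A Lifting Lemma---Flat Edges}

Fix $0<\eta<\frac12$. We continue to work with step size $1$.

\begin{dfn}
An edge of reach $r$ is steep if the heights of its endpoints differ by more than $r^{-1/2-\eta}$. Otherwise it is flat.
\end{dfn}

\begin{lem}[Lifting Lemma]\label{lem:lift}
There is a constant $t_0\in(0,1)$ such that, with overwhelming probability, on every path that has at least $C\log m$ edges and is completed by step $t_0N$, at least half of the edges are steep.
\end{lem}

One cannot prove this by looking at a single Voronoi cell, since the cell may be so thin that nearly all of its points give flat edges. Instead we lift the set of such points to a much larger set, which may lie mostly in other cells. Any sample in the larger set destroys a constant fraction of the smaller one. This last step uses a principle familiar from cutting-plane methods \cite{tarasov}: a cut near the centre of the largest inscribed ellipsoid removes a substantial part of a convex body.

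\begin{proof}
Put $\theta=(4\cdot3^d)^{-2}$. We claim that, for a suitable $t_0$ and every $i$, the expected number of flat edges out of $X_i$ created by step $t_0N$, given $Y_1,\dots,Y_i$, is at most $\theta$. Condition on these samples and take $X_i$ as the origin.

\medskip\noindent\emph{Splitting by reach.}
Let $r_1\ge200$ be a constant to be chosen. The expected number of edges out of the origin with reach less than $r_1$ is at most $Ct_0r_1^d$.

For each $r\in\{r_1,2r_1,4r_1,\dots\}$ with $r\le D$, cover the shell $\{r\le|y|\le2r\}$ by at most $C$ closed balls of radius $r/2$ centred in the shell. Fix one such ball $Q$. For $n\ge i$, let $V_n\subset M$ be the closed Voronoi cell of the origin after step $n$, and put
\begin{align*}
F_n=V_n\cap Q\cap\{y:|y\cdot\nu|\le w\},\qquad w=(2r)^{1/2-\eta}.
\end{align*}
The sets $F_n$ are convex and decrease with $n$. If step $n+1$ creates a flat edge out of the origin with reach in $[r,2r]$, then by \eqref{eq:height} we have $Y_{n+1}\in F_n$ for one of the balls $Q$.

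\medskip\noindent\emph{Lifting $F_n$.}
The width of $M$ in every direction is at least $cm$, so there is a point $o\in M$ with $|o\cdot\nu|\ge cm$. The unit vector $v=o/|o|$ satisfies $|v\cdot\nu|\ge c$.

Suppose that $\vol F_n\ge1/r$. By John's theorem \cite{john}, $F_n$ contains an ellipsoid $\mathcal E$ with $\vol\mathcal E\ge d^{-d}\vol F_n$. Let $\mathcal E'$ be $\mathcal E$ shrunk by a factor of $2$ about its centre, and define
\begin{align*}
U_n=\left\{\tfrac12y+\xi v:\ y\in\mathcal E',\ 0\le\xi\le\sqrt r/20\right\}.
\end{align*}
For large $m$, the point $2\xi v$ lies on the segment from the origin to $o$. Each point of $U_n$ is then a midpoint of two points of $M$, so $U_n\subset M$.

The set $\{\frac12y:y\in\mathcal E'\}$ lies in a slab of width $w$ orthogonal to $\nu$. Its translates by multiples of $(w/|v\cdot\nu|)\,v$ have disjoint interiors, and $U_n$ contains at least $|v\cdot\nu|\sqrt r/(20w)\ge cr^\eta$ of them. Thus
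\begin{align}\label{eq:lift}
\vol U_n\ge cr^\eta\vol F_n .
\end{align}

\medskip\noindent\emph{A sample in $U_n$ cuts $F_n$.}
Suppose that $Y_{n+1}=\frac12y+\xi v\in U_n$. The origin is a nearest vertex to $y$, we have $|y|\ge r/2\ge100$, and $\xi\le\sqrt{|y|}/10$. Lemma~\ref{lem:tube} with $z=y$ and $\sigma=\frac12$ shows that $y$ is strictly closer to $X_{n+1}$ than to the origin. So $F_{n+1}$ is disjoint from an open half-space containing $y$.

The translate of $\mathcal E'$ centred at $y$ lies in $\mathcal E$, and by central symmetry at least half of it lies in this half-space. Therefore
\begin{align*}
\vol F_{n+1}\le\left(1-\tfrac12(2d)^{-d}\right)\vol F_n .
\end{align*}
Since $\vol F_i\le Cr^d$, there are at most $C\log r$ indices $n$ with $\vol F_n\ge1/r$ and $Y_{n+1}\in U_n$. Comparing conditional probabilities by means of \eqref{eq:lift}, we get
\begin{align*}
\mathbb E\sum_{i\le n\le N-1}\mathbf 1_{[Y_{n+1}\in F_n]}
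&\le\frac1r+Cr^{-\eta}\,\mathbb E\sum_{i\le n\le N-1}\mathbf 1_{[\vol F_n\ge1/r,\ Y_{n+1}\in U_n]}\\
&\le Cr^{-\eta}\log r .
\end{align*}
Summing over $Q$ and $r$, the expected number of flat edges out of $X_i$ is at most
\begin{align*}
Ct_0r_1^d+Cr_1^{-\eta}\log r_1 .
\end{align*}
Choosing first $r_1$ large and then $t_0$ small proves the claim.

\medskip\noindent\emph{Counting paths.}
A steep edge has reach greater than $1$. Its new endpoint is then at distance at least $1$ from all earlier vertices, because it is closer to the sample by at least $1$ than any of them. Packing balls of radius $\frac12$ into a ball of radius $\frac32$ shows that at most $3^d$ steep edges leave any vertex.

Fix a sequence of $\ell$ labels, $k$ of them flat and the rest steep. Whether $X_i$ ends a path matching a given initial part of this sequence is determined by $Y_1,\dots,Y_i$. By the claim and induction on the length, the expected number of matching paths completed by step $t_0N$ is at most $(N+1)3^{d(\ell-k)}\theta^k$. For $k>\ell/2$ this is at most $(N+1)4^{-\ell}$. Summing over the $2^\ell$ sequences and over $\ell\ge C\log m$ proves the lemma.
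\end{proof}

\section{Phase 3---Reaching the Boundary}

\subsection{Thin Strips}

We can now prove the main lower bound. In the plane, the two terms of the maximum below coincide.

\begin{thm}\label{thm:main}
Fix $\alpha>0$. Suppose that $\delta\ge\epsilon\left(\log\frac1\epsilon\right)^{1+\alpha}$ and $h(X_0)>2\delta$. With overwhelming probability,
\begin{align*}
\tau(\delta)\ge\left(\frac\epsilon\delta\right)^{\alpha}
\max\left\{\frac1{\epsilon\delta},\ \frac1{\epsilon^d}\left(\frac\epsilon\delta\right)^{d^2/2-1}\right\}.
\end{align*}
\end{thm}

\begin{proof}
Let $\eta>0$ be small in terms of $\alpha$ and $d$. The implied constants in $O(\eta)$ will depend only on $d$. Assume the conclusions of Lemmas~\ref{lem:drop}, \ref{lem:holes} and~\ref{lem:lift}. The rest of the proof is deterministic. The claimed bound is $o(N)$, so we may assume that $\tau(\delta)\le t_0N$.

\medskip\noindent\emph{Choosing a block.}
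Put $J=\lceil(\log\log m)^2\rceil$. Since $\Delta\ge(\log m)^{1+\alpha}$,
\begin{align}\label{eq:J}
J=\Delta^{o(1)}\qquad\text{and}\qquad\log m=o(\Delta/J).
\end{align}
Starting at the beginning of the final descent, cut off $J$ consecutive blocks of edges, each as short as possible with total drop at least $\Delta/(2J)$. Together they use a drop of at most $\Delta/2+J\le\Delta-1$, so they all exist. The descent starts above height $2\Delta-1$ and never exceeds $2\Delta$, so the total rise in the blocks is at most $\Delta$. Hence the absolute height changes of all edges in the blocks sum to at most $2\Delta$.

Let $\ell_a$ be the number of edges in block $a$, so that $\Delta/(2J)\le\ell_a\le N$. There is an index $a<J$ with $\ell_{a+1}\ge\ell_a^{1-\eta}$, for otherwise $\log\ell_J\le(1-\eta)^{J-1}\log N=o(1)$. Fix such an $a$. Let $\ell=\ell_a$, let $s$ be the duration of block $a$, and let $X_i$ be its first vertex. We bound $s$ from both sides.

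\medskip\noindent\emph{A long block is built quickly.}
Let $\ell'=\min(\ell_a,\ell_{a+1})\ge\ell^{1-\eta}$. By \eqref{eq:J}, the Lifting Lemma applies to the first $\ell'$ edges of block $a+1$. At least $\ell'/2$ of them are steep, so some steep edge among them changes the height by at most $4\Delta/\ell'$. Its reach $r$ satisfies
\begin{align*}
r^{-1/2-\eta}\le4\Delta/\ell^{1-\eta}.
\end{align*}
Say that this edge is created at step $j$. Then $f_{j-1}(Y_j)=r$. The vertex it extends is at most $2\ell$ edges from $X_i$, so $f_i(Y_j)\le r+2\ell$. Block $a$ is completed by step $j-1$. Lemma~\ref{lem:holes} holds for all $z$ simultaneously, so we may take $z=Y_j$ and obtain
\begin{align*}
s\le\frac{j-1-i}{N}\le C\ell\,r^{-(d+1)/2}
\le C\ell\left(\frac{4\Delta}{\ell^{1-\eta}}\right)^{(d+1)/(1+2\eta)} .
\end{align*}
As $(1-\eta)/(1+2\eta)\ge1-3\eta$, this gives
\begin{align}\label{eq:fast}
s\le C\Delta^{d+1}\ell^{-d+3(d+1)\eta}.
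\end{align}

\medskip\noindent\emph{A block needs time to drop.}
Let $R=\min(8J\ell,2D)$, and note that $R\ge4\Delta$. If $R=2D$, no edge has reach greater than $R$. Otherwise, the edges of block $a$ with reach greater than $R$ have total drop at most $\ell\cdot2\Delta/R=\Delta/(4J)$. In both cases Lemma~\ref{lem:drop} gives
\begin{align*}
\frac{\Delta}{4J}\le C\left(\log m+(\Delta s\ell^{d-1})^{1/d}+\Delta^2s\,I(R)\right).
\end{align*}
The term $\log m$ is negligible by \eqref{eq:J}, and $I(R)\le CR^{d-2+\eta}$. So at least one of the following holds:
\begin{align*}
\text{(i)}\quad s\ge\frac{c}{J^d}\left(\frac\Delta\ell\right)^{d-1},
\qquad\qquad
\text{(ii)}\quad s\ge\frac{c}{J\Delta R^{d-2+\eta}} .
\end{align*}

\medskip\noindent\emph{Comparing the bounds.}
In case (i), \eqref{eq:fast} gives $\ell^{1-O(\eta)}\le CJ^d\Delta^2$. Thus $\ell\le\Delta^{2+O(\eta)}$, and substituting back into (i) gives $s\ge\Delta^{1-d-O(\eta)}$.

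In case (ii), \eqref{eq:fast} and $R\le8J\ell$ give $\ell^{2-O(\eta)}\le CJ^d\Delta^{d+2}$. Thus $\ell\le\Delta^{1+d/2+O(\eta)}$, and so $R\le\Delta^{O(\eta)}\min(m,\Delta^{1+d/2})$. Substituting back into (ii) gives
\begin{align}\label{eq:final}
s\ge\Delta^{-1-O(\eta)}\min\left(m,\Delta^{1+d/2}\right)^{2-d}.
\end{align}
Since $\Delta\le C\min(m,\Delta^{1+d/2})$, inequality \eqref{eq:final} holds in case (i) as well.

Finally, $\tau(\delta)\ge sN$ and $1+(d-2)(1+d/2)=d^2/2-1$. Therefore
\begin{align*}
\tau(\delta)\ge\Delta^{-O(\eta)}\max\left\{\frac{m^2}{\Delta},\ \frac{m^d}{\Delta^{d^2/2-1}}\right\},
\end{align*}
which is the claim when $\eta$ is small enough.
\end{proof}

For example, take the setting of \cite{anand}, with $K=[0,1]^2$ and $X_0=(0,0)$. For fixed $0<\beta<1$, the region $[1-\epsilon^\beta,1]\times[0,1]$ is not reached before step $\epsilon^{-1-\beta+o(1)}$. This exceeds $\epsilon^{-3/2}$ as soon as $\beta>\frac12$.

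\subsection{The Whole Boundary}

\begin{cor}\label{cor:boundary}
Fix $\alpha>0$ and suppose that $\dist(X_0,\partial K)\ge\epsilon\log^2(1/\epsilon)$. With overwhelming probability,
\begin{align*}
\epsilon^{-d}\left(\log\frac1\epsilon\right)^{-(d^2/2-1)-\alpha}
\le\tau_\partial\le
\epsilon^{-d}\left(\log\frac1\epsilon\right)^{-(d-1)/2+\alpha}.
\end{align*}
For small $\epsilon$ the same bounds hold for $\mathbb E[\tau_\partial]$.
\end{cor}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. For the lower bound, take a $(1/D)$-net of the unit sphere with $O(m^{d-1})$ points. A point within distance $1$ of $\partial M$ has height at most $1$ for some normal $\nu$. Moving $\nu$ by at most $1/D$ changes every height by at most $1$, so the point has height at most $2$ for some normal in the net.

Let $0<\beta<1$ and $\Delta=(\log m)^{1+\beta}$. For every normal, $h(X_0)\ge\log^2m>2\Delta$ once $m$ is large. Apply Theorem~\ref{thm:main}, with $\beta$ in place of $\alpha$, to each normal in the net. By a union bound, with overwhelming probability,
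\begin{align*}
\tau_\partial\ge m^d(\log m)^{-(1+\beta)(d^2/2-1+\beta)} .
\end{align*}
For small $\beta$ and large $m$ this is more than twice the stated lower bound, which also gives the bound in expectation.
\end{proof}

\section{Future Work}

Three questions remain.
\begin{itemize}
\item What is the correct power of the logarithm in Corollary~\ref{cor:boundary}? In the plane it lies between $\frac12$ and $1$. We expect $1$, but a proof seems to require a better bound on holes than \eqref{eq:holes}.
\item Is $\tau(\delta)$ of order $1/(\epsilon\delta^{d-1})$, up to logarithms, for strips along a face of the cube? This is the time at which a tree with evenly spaced branches would have gaps of size $\delta$. Theorem~\ref{thm:main} gives the planar lower bound up to a factor $(\epsilon/\delta)^{o(1)}$. A matching upper bound for fixed $\delta$ would also determine the exponent for the half-square in \cite{anand}.
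\item What happens near obstacles? Our lower bounds rely on there being no samples behind the wall. They do not apply to an obstacle whose interior is sampled, since such samples pull the tree towards its surface.
\end{itemize}

\section{Conclusion}

In a fixed obstacle-free convex body of dimension $d\ge2$, an \textsc{rrt} with uniform samples and a fixed interior root enters any fixed ball within $O(\epsilon^{-(d+1)/2})$ steps. Yet it needs $\epsilon^{-d}/\log^{\Theta(1)}(1/\epsilon)$ steps to come within one step of the boundary. In the cube, the first and the last boundary points are therefore covered at times that differ only by a polylogarithmic factor.

The delay arises because a branch approaches a wall only through samples that are still closer to the wall, and it cannot collect many more of them by running along the wall. Whatever the true hitting time of a fixed region may be, a bound polynomially smaller than the covering time cannot extend to the boundary.

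\end{document}
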